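\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Col}{Corollary}
\theoremstyle{definition}
\newtheorem{Asu}{Assumption}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\tout}{\theta_{\rm out}}
\newcommand{\saw}{\operatorname{saw}}
\allowdisplaybreaks

\begin{document}

\title{Truthful Stationarity in Multi-Agent Reinforcement Learning:
Near-Optimality for Tabular Policies and Exponential Worst-Case Cost
for Smooth Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies distributed policy gradient when the $n$ agents who hold the private rewards are self-interested. A protocol may be randomized and may charge payments. It is $\delta$-truthful if no agent gains more than $\delta$ in expectation by acting on a false reward. For tabular product policies with horizon $H$, we prove that truthfulness turns stationarity into global near-optimality. If a protocol is $\delta$-truthful and $\epsilon$-stationary for all trajectory returns in $[-2,2]$, then its expected optimality gap on returns in $[0,1]$ is at most $2\sqrt{nH\epsilon}+2n\delta$. For $\delta=0$ the dependence on $\epsilon$ improves to $\epsilon\log(1/\epsilon)$, which is sharp. Under a coverage condition, both bounds extend to protocols that accept only per-step rewards. For policy classes with bounded first and second log-derivatives and $\delta\le1/(200n)$, we prove that reaching expected gradient norm $\epsilon$ takes $\exp(\Omega(1/\epsilon))$ trajectories and bits in the worst case, whereas honest agents have polynomial cost. We give a protocol that matches this exponent for fixed $n$, $H$ and $\delta>0$. If importance weights also have bounded variance, the protocol uses polynomially many trajectories in any dimension, but polynomial running time is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
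\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ooperative} multi-agent reinforcement learning (MARL) asks a group of agents to agree on a policy that is good for them on average. In the networked version, each agent sees only its own reward and talks only to its neighbors. The average return is not concave in the policy parameter, so the usual goal is a first-order stationary point. Zhao, Lei, Li and Chen \cite{zhao} reach this goal with polynomially many trajectories and messages by combining variance reduction, importance weights and gradient tracking. They close by asking about global convergence.

Such guarantees presume honesty. Yet when rewards are private and differ between agents, an agent can feed a false reward into the algorithm without being detected, and may profit from doing so. For concave problems there is a classical remedy: pay each agent the returns of the others \cite{groves}. This works because the algorithm finds a global maximizer. For policy gradient one would like other payments, or another randomized algorithm, that make honesty optimal while keeping the low cost of stationarity.

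We show that in the worst case there are none. The reason is easiest to see for tabular policies. Add the same function to every agent's return, chosen to cancel the team's return and replace it with a faint signal whose stationary points all behave like the optimal policy. On this modified problem, the protocol must find the optimal policy. Now undo the change one agent at a time. Truthfulness prevents the true team return from falling much in total. Hence the protocol was nearly optimal on the original problem, and it must pay the cost of global optimization.

\subsection{Related Work}
\subsubsection{Policy gradient in MARL}
Variance reduction with importance weights was brought to policy gradient in \cite{papini}. The distributed methods in \cite{zhao,jiang,chen} report $O(\epsilon^{-3})$ trajectories for gradient norm $\epsilon$, assuming that these weights have bounded variance. Paczolay et al.\ \cite{paczolay} obtain the same rate for one agent without that assumption, and prove a matching lower bound in a black-box model. These works do not treat incentives.

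\subsubsection{Incentives in distributed optimization}
Parkes and Shneidman \cite{parkes} and Tanaka et al.\ \cite{tanaka} attach Groves payments to distributed algorithms that compute or approach a global optimum. Lyu et al.\ \cite{lyu} learn an approximately efficient mechanism by offline reinforcement learning. In this literature, global near-optimality is a means of obtaining truthfulness. We show that for tabular policies it is also necessary, even when only stationarity is requested.

\subsubsection{Limits of truthful mechanisms}
The closest ideas come from mechanism design. Roberts \cite{roberts} proves that a deterministic truthful rule onto a finite set of at least three outcomes, with unrestricted valuations, maximizes an affine function of the valuations. Nisan and Ronen \cite{nisan} show that Groves payments essentially require optimization over the range of the algorithm. For public projects, Papadimitriou et al.\ \cite{pss} prove hardness of approximation for deterministic truthful mechanisms, and Dughmi and Vondr\'ak \cite{dv} prove value-query lower bounds for randomized ones. We borrow the monotonicity and convexity properties of truthful rules \cite{rochet}, the device of changing one agent at a time \cite{roberts}, and the comparison of valuations of different scales \cite{dv}. Our hypothesis is different: we assume no approximation ratio, only a small gradient. To our knowledge, the resulting local-to-global theorem and the bounds derived from it are new.

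\subsection{Contribution}
Our first result is the local-to-global theorem for tabular product policies (Theorem~\ref{Thm1}). It allows local observations, randomization, arbitrary payments and approximate truthfulness. The protocol must accept returns in a range four times wider than the range on which we conclude near-optimality. These must be either arbitrary trajectory returns, or per-step rewards in a model with coverage. As a consequence, in a one-state problem with $A$ actions per agent and $\epsilon,\delta$ small multiples of $1/n$, truthfulness raises the cost of stationarity from polynomial to $\Omega(A^n)$.

We then turn to the smooth, unconstrained policy classes of \cite{zhao}. For $\delta\le1/(200n)$ we prove a worst-case lower bound of $\exp(\Omega(1/\epsilon))$ on trajectories and on communication (Theorem~\ref{Thm2}). We match the exponent for fixed $n$, $H$ and $\delta>0$ (Theorem~\ref{Thm3}). Adding the importance-weight assumption of \cite{zhao} makes both costs polynomial, but the problem remains NP-hard under randomized reductions.

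\subsection{Notation and Organization}
We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathbf 1_B$ for the indicator of a set $B$. Our $\epsilon$ bounds the gradient norm, so the accuracy parameter of \cite{zhao} is our $\epsilon^2$.

Section II defines the problem and Section III describes a truthful protocol. Section IV states and proves the main results, with supporting proofs in the appendices. Section V gives an example showing that a logarithm in Theorem~\ref{Thm1} is needed. Section VI concludes.

\section{Problem Formulation}
\subsection{Multi-agent MDP}
There are $n\ge2$ agents on a connected graph. At step $h=0,\dots,H-1$ the state is $s^h$, agent $i$ draws an action $a_i^h$, and the joint action $a^h$ determines the law of the next state. The joint policy $\pi_\theta=\prod_i\pi_{i,\theta}$ belongs to a public class indexed by $\theta\in\Theta$. Let $p(\cdot|\theta)$ be the law of the trajectory $\tau=(s^h,a^h)_{h<H}$.

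Agent $i$ has a private return function $R_i(\tau)$ from a linear space $\mathcal V$. We take $\mathcal V$ to be either all bounded measurable functions of $\tau$, or the \emph{additive} ones $\sum_h r_h(s^h,a^h)$. The second space contains the discounted returns of \cite{zhao}. The two coincide when $H=1$, as in all our hard instances.

A profile $\bR=(R_1,\dots,R_n)\in\mathcal V^n$ is \emph{admissible} if all its values lie in $[-2,2]$, and \emph{normalized} if they lie in $[0,1]$. Put
\[
\bar R=\frac1n\sum_{i=1}^nR_i,\qquad J_R(\theta)=\E_{\tau\sim p(\cdot|\theta)}R(\tau).
\]
The team objective is $J_{\bar R}$, and $J^*$ denotes its supremum. The stationarity gap is
\[
\Gamma_R(\theta)=\begin{cases}\|\nabla J_R(\theta)\|,&\Theta=\mathbb R^d,\\[2pt]
\max\limits_{\theta'\in\Theta}\langle\nabla J_R(\theta),\theta'-\theta\rangle,&\Theta\text{ a polytope}.\end{cases}
\]
In both cases it is subadditive and positively homogeneous in $R$.

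\subsection{Multi-agent Policy Gradient with Incentives}
A \emph{protocol} tells each agent how to sample, compute and send messages, given its own return function and private or public coins. It ends with a parameter $\tout$, known to at least one agent, and a payment $p_i$ from each agent. Payments may have either sign and need only have finite means. The utility of agent $i$ is $J_{R_i}(\tout)-p_i$. We write $\E_\bR$ for expectation when the agents act on the profile $\bR$, and assume that these expectations are measurable along finite-dimensional families of profiles.

\begin{Def}
A protocol is \emph{$\epsilon$-stationary} if $\E_\bR\,\Gamma_{\bar R}(\tout)\le\epsilon$ for every admissible $\bR$. It is \emph{$\delta$-truthful} if
\begin{equation}\label{eq:ic}
\E_{\bR'}[J_{R_i}(\tout)-p_i]\le\E_{\bR}[J_{R_i}(\tout)-p_i]+\delta
\end{equation}
whenever $\bR,\bR'$ are admissible and differ only in entry $i$.
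\end{Def}

Condition \eqref{eq:ic} rules out only one kind of deviation, namely running the protocol on a false return. It therefore holds whenever following the protocol is a $\delta$-Nash equilibrium for every profile.

A protocol \emph{uses $N$ trajectories} if it reads the return functions on at most $N$ adaptively generated trajectories. For communication lower bounds we are more generous and let each agent know its return function in full. Agents may sample privately, or sample a common trajectory from a policy that all of them know. Everything else travels in messages. A \emph{balanced cut} splits the agents into two groups, each of size at least $n/3$. Costs are worst-case over profiles and coins. Our lower bounds do not charge for computing the payments.

\section{Truthful Distributed Policy Search with Importance Weights}
In gradient ascent, an agent's early reports decide which policies are examined later, which gives it a way to steer the outcome. Algorithm~\ref{Alg1} removes this influence by building a tree of possible ascent paths before anyone reports a reward. It then selects the node with the best estimated return minus a charge for depth. A node with a large gradient loses to one of its children, so the winner is nearly stationary. This is a discrete form of Ekeland's principle \cite{ekeland}. The branching does not depend on $d$, because each gradient is approximated by a short signed average of scores, as in Maurey's method \cite{pisier}.

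Fix an initial parameter $\theta_0$. The score and the importance weight are
\[
g_\theta(\tau)=\sum_h\nabla\log\pi_\theta(a^h|s^h),\quad
\omega_\theta(\tau)=\prod_h\frac{\pi_\theta(a^h|s^h)}{\pi_{\theta_0}(a^h|s^h)}.
\]
Neither requires the transition law. A node $v$ has a parameter $\theta_v$ and a depth $|v|$.

\begin{algorithm}[H]
\caption{Truthful policy search}\label{Alg1}
\textbf{Input}: step $\alpha$, depth $K$, depth charge $\mu$, batch counts $M,M'$, batch sizes $B,B'$. All trajectories are common and are drawn independently from $p(\cdot|\theta_0)$.
\begin{enumerate}
\item[1:] Put $\theta_0$ at the root. For $k=0,\dots,K-1$, draw $M$ batches of $B$ trajectories. For each node $v$ of depth $k$, each batch $(\tau_b)$ and each $\sigma\in\{\pm1\}^B$, set
\[
u=\frac2B\sum_{b=1}^B\sigma_b\,\omega_{\theta_v}(\tau_b)\,g_{\theta_v}(\tau_b)
\]
and add the child $\theta_v+\alpha u/\|u\|$ (or $\theta_v$ if $u=0$).
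\item[2:] Draw $M'$ batches of $B'$ trajectories. For each such $\tau$, agent $i$ broadcasts an independent random sign $\sigma_i(\tau)$ with mean $R_i(\tau)/2$.
\item[3:] Let $\hat J_i(v)$ be the median of the $M'$ batch averages of $2\sigma_i(\tau)\omega_{\theta_v}(\tau)$, clipped to $[-2,2]$.
\item[4:] Output $\theta_{\hat v}$, where $\hat v$ is the first node maximizing
\[
\Psi(v)=\frac1n\sum_i\hat J_i(v)-\mu|v|.
\]
\item[5:] Charge $p_i=n\mu|\hat v|-\sum_{j\ne i}\hat J_j(\hat v)$.
\end{enumerate}
\end{algorithm}

\section{Theoretical Results}
\subsection{Assumptions}
The first two assumptions concern smooth classes. They are Assumptions 1 and 3 of \cite{zhao}. The variance bound on gradient estimators assumed there follows from the first one when rewards are bounded.

\begin{Asu}\label{Asu1}
$\Theta=\mathbb R^d$, and for all $\theta,s,a$,
\[
\|\nabla\log\pi_\theta(a|s)\|\le G,\qquad\|\nabla^2\log\pi_\theta(a|s)\|\le F.
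\]
\end{Asu}

\begin{Asu}\label{Asu2}
For all $\theta,\theta'$, the ratio $p(\tau|\theta')/p(\tau|\theta)$ has variance at most $W$ under $p(\cdot|\theta)$.
\end{Asu}

The third assumption describes the tabular case, and is used in place of the first two.

\begin{Asu}\label{Asu3}
States and actions are finite. Agent $i$ observes $o_i(s^h)$ for a fixed map $o_i$, possibly the identity, and draws its action from $\theta_{i,h}(\cdot|o_i(s^h))$. The set $\Theta$ is the product of the corresponding simplices. One of the following holds.
\begin{enumerate}
\item[(a)] $\mathcal V$ contains all functions of $\tau$. Put $\kappa=nH$.
\item[(b)] $\mathcal V$ is the additive space, and each state has probability at least $\nu>0$ at each step under every policy. Put $\kappa=4nH/\nu$.
\end{enumerate}
\end{Asu}

\subsection{Preliminaries}
Under Assumption~\ref{Asu1}, differentiation under the integral gives $\nabla J_R=\E[g_\theta R]$ and $\nabla^2J_R=\E[(g_\theta g_\theta^{\rm T}+\nabla g_\theta)R]$. Hence, for $|R|\le2$,
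\begin{equation}\label{eq:smooth}
\|\nabla J_R\|\le2GH,\quad\|\nabla^2J_R\|\le L:=2(G^2H^2+FH).
\end{equation}

Under Assumption~\ref{Asu3}, $J_R$ is affine in each block $\theta_{i,h}$. So some deterministic policy is optimal, and
\begin{equation}\label{eq:blocks}
\Gamma_R(\theta)=\sum_{i,h}\max_{\theta'_{i,h}}\big[J_R(\theta'_{i,h},\theta_{-(i,h)})-J_R(\theta)\big].
\end{equation}
Each summand is nonnegative, and $\Gamma_R\le2nH\|R\|_\infty$.

We use two published hardness results.
\begin{itemize}
\item Deciding whether two privately held subsets of a set $Z$ intersect takes $\Omega(|Z|)$ bits, with public coins and error probability $1/3$ \cite{ks,razborov}.
\item It is NP-hard to approximate the maximum cut of a graph within any constant ratio above $16/17$ \cite{hastad}.
\end{itemize}

\subsection{Main Results}
\begin{Thm}\label{Thm1}
Suppose Assumption~\ref{Asu3} holds and a protocol is $\delta$-truthful and $\epsilon$-stationary. Then for every normalized profile $\bR$,
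\begin{equation}\label{eq:main}
J^*-\E_\bR J_{\bar R}(\tout)\le2\sqrt{\kappa\epsilon}+2n\delta.
\end{equation}
If $\delta=0$ and $0<\kappa\epsilon<1/2$, then also
\begin{equation}\label{eq:sharp}
J^*-\E_\bR J_{\bar R}(\tout)\le\kappa\epsilon\Big(3+\ln\frac1{2\kappa\epsilon}\Big).
\end{equation}
\end{Thm}

\begin{Rem}
There is a converse. Suppose a protocol has expected optimality gap at most $\eta$ on every admissible profile. It is $nH\eta$-stationary by \eqref{eq:blocks}. Draw one more trajectory from its output and pay each agent the others' returns on it. Each expected utility becomes $n\E J_{\bar R}(\tout)\le nJ^*$, so the protocol is $n\eta$-truthful. Thus, under Assumption~\ref{Asu3}, truthful stationarity and global optimization are equivalent up to a rescaling of returns and a polynomial change of accuracy.
\end{Rem}

\begin{Col}\label{Col1}
Consider tabular policies with one state, $H=1$ and $A\ge2$ actions per agent. Let $\epsilon\le1/(1600n)$ and $\delta\le1/(40n)$. Every $\delta$-truthful, $\epsilon$-stationary protocol uses at least $0.9A^n-1$ trajectories and sends $\Omega(A^n)$ bits across every balanced cut.
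\end{Col}

Honest agents solve the same problem with $O(n^2A/\epsilon)$ trajectories. They repeatedly make the best change to a single agent's action. By \eqref{eq:blocks}, each change gains more than $\epsilon/n$ until the gap is at most $\epsilon$.

Theorem~\ref{Thm1} cannot hold for every smooth class. With softmax policies, for example, a protocol can ignore the agents and return a fixed, nearly deterministic policy. The exponential cost nevertheless persists in the worst case, with an exponent that does not depend on $n$.

\begin{Thm}\label{Thm2}
There are absolute constants $G,F,W,c,\epsilon_0>0$ such that the following hold for every $n\ge2$ and $\delta\le1/(200n)$.
\begin{enumerate}
\item For each $\epsilon\le\epsilon_0$ there is a one-state problem with $H=1$ and $d=O(1/\epsilon)$ that satisfies Assumption~\ref{Asu1}, on which every $\delta$-truthful, $\epsilon$-stationary protocol uses at least $e^{c/\epsilon}$ trajectories and sends at least $e^{c/\epsilon}$ bits across every balanced cut.
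\item Consider problems with $H=1$ that satisfy Assumptions~\ref{Asu1} and~\ref{Asu2}. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no protocol is $\delta$-truthful and $\epsilon$-stationary on all of them, for every given $\epsilon$, in time polynomial in $1/\epsilon$ and the instance size.
\end{enumerate}
\end{Thm}

For the upper bound, let $\epsilon,\delta\in(0,1)$ and set
\begin{gather*}
\alpha=\frac\epsilon{8L},\qquad\mu=\frac{\alpha\epsilon}8,\qquad K=\Big\lceil\frac5\mu\Big\rceil,\\
\eta=\min\Big\{\frac\delta4,\frac\mu5\Big\},\qquad
q=\min\Big\{\frac\delta{16},\frac{\epsilon^2}{16G^2H^2}\Big\}.
\end{gather*}
Let $\bar W=1+W$ if Assumption~\ref{Asu2} holds, and $\bar W=e^{GHK\alpha}$ otherwise. Take
\[
B=\lceil512\bar WG^2H^2/\epsilon^2\rceil,\qquad B'=\lceil16\bar W/\eta^2\rceil.
\]
Let $M$ be the least positive integer with $T:=2(M2^B)^K\le q2^M$, and let $M'=\lceil8\ln(nT/q)\rceil$.

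\begin{Thm}\label{Thm3}
Suppose Assumption~\ref{Asu1} holds. With these parameters, Algorithm~\ref{Alg1} is $\delta$-truthful and satisfies $\E_\bR\|\nabla J_{\bar R}(\tout)\|^2\le\epsilon^2$ on every admissible profile. It uses
\[
N=\tilde O\big(\bar W^2\epsilon^{-4}(\epsilon^{-4}+\delta^{-2})\big)
\]
trajectories, and each agent broadcasts at most $N$ bits. Here $\tilde O$ hides constants depending on $G,F,H$ and logarithms of $n,\bar W,1/\epsilon,1/\delta$. The bound does not depend on $d$.
\end{Thm}

Since $K\alpha=O(1/\epsilon)$, Theorems~\ref{Thm2} and~\ref{Thm3} give the following.

\begin{Col}
Fix $n\ge2$, $H$, $0<\delta\le1/(200n)$ and sufficiently large $G,F$. Under Assumption~\ref{Asu1} alone, the worst-case numbers of trajectories and of bits needed by $\delta$-truthful, $\epsilon$-stationary protocols are both $\exp(\Theta(1/\epsilon))$ for horizons at most $H$.
\end{Col}

\begin{Rem}\label{Rem2}
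The order $1/n$ in the condition on $\delta$ cannot be improved. Run stochastic gradient ascent without payments, using $g_\theta(\tau)R_I(\tau)$ with a fresh uniformly random agent $I$ for each trajectory. By \eqref{eq:smooth}, $N=O(\epsilon^{-4})$ trajectories suffice \cite{gl}. A given agent is consulted with probability at most $N/n$, so this protocol is $(4N/n)$-truthful. The principle that small influence gives approximate truthfulness is familiar from \cite{mt}.
\end{Rem}

\subsection{Analysis}
Truthfulness constrains single agents, and one agent has little effect on $\bar R$. The first lemma shows that the constraints add up when all agents move in the same direction. It holds for every policy class.

\begin{Lem}\label{Lem1}
Let a protocol be $\delta$-truthful and $\epsilon$-stationary. Let $\bR$ be normalized, let $Q\in\mathcal V$ take values in $[0,1]$, and let $0<\lambda\le1$. Define $R_i'=R_i-\bar R+\lambda Q$ for all $i$. Then
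\begin{gather*}
\E_{\bR'}\Gamma_Q(\tout)\le\epsilon/\lambda,\\
\E_\bR J_{\bar R}(\tout)\ge\E_{\bR'}J_{\bar R}(\tout)-\lambda-2n\delta.
\end{gather*}
\end{Lem}
\begin{proof}
The profile $\bR'$ is admissible and has average $\lambda Q$, which gives the first claim. Put $D=\bar R-\lambda Q$. Let $\E_k$ refer to the profile in which agents $1,\dots,k$ act on $R_i'$ and the others on $R_i$. We omit the argument $\tout$. Applying \eqref{eq:ic} to agent $k$ in both directions gives
\begin{align*}
\E_k[J_{R_k}-p_k]&\le\E_{k-1}[J_{R_k}-p_k]+\delta,\\
\E_{k-1}[J_{R_k'}-p_k]&\le\E_k[J_{R_k'}-p_k]+\delta.
\end{align*}
The payments cancel in the sum. Since $R_k-R_k'=D$ for every $k$, we get $\E_kJ_D\le\E_{k-1}J_D+2\delta$. Therefore $\E_0J_D\ge\E_nJ_D-2n\delta$. The second claim follows from $0\le J_Q\le1$.
\end{proof}

The next lemma supplies a return $Q$ that leads every stationary protocol to a chosen policy. Fix a deterministic $\theta^*$. Decision $(i,h)$ is an \emph{error} if $a_i^h$ is not the action that $\theta^*$ prescribes at $o_i(s^h)$. Let $e(\theta)$ be the probability of at least one error under $\pi_\theta$.

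\begin{Lem}\label{Lem2}
Under Assumption~\ref{Asu3} there is $Q\in\mathcal V$ with values in $[0,1]$ such that, for all $\theta$,
\[
e(\theta)\le\kappa\,\Gamma_Q(\theta),\qquad J_Q(\theta)\ge1-e(\theta).
\]
Moreover, $J_R(\theta)\ge J_R(\theta^*)-e(\theta)$ for every $R$ with values in $[0,1]$.
\end{Lem}

For exactly truthful protocols, convexity also passes from single agents to the whole network.

\begin{Lem}\label{Lem3}
Let $\Omega\subset\mathbb R^2$ be open and convex, and let $X:\Omega^n\to[0,1]^2$ be measurable. Suppose that in each argument, with the others fixed, $X$ is a subgradient of a convex function. Let $\zeta^1,\dots,\zeta^n$ be independent, with a smooth density supported in $\mathcal C=\{\|\zeta\|_1\le r\}$. Then
\[
Y(t)=\E X(t+\zeta^1,\dots,t+\zeta^n)
\]
is the gradient of a smooth convex function on $\{t:t+\mathcal C\subset\Omega\}$.
\end{Lem}

The last lemma converts near-optimality into lower bounds.

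\begin{Lem}\label{Lem4}
Consider a one-state problem with $H=1$ and disjoint sets $(\mathcal B_z)_{z\in Z}$ of joint actions. Suppose a protocol achieves $\E_\bR J_{\bar R}(\tout)\ge0.9$ on every normalized profile whose average equals $1$ on some $\mathcal B_z$. Then it uses at least $0.9|Z|-1$ trajectories and sends $\Omega(|Z|)$ bits across every balanced cut.
\end{Lem}

Lemmas~\ref{Lem2}--\ref{Lem4} are proved in Appendix~A, and Theorem~\ref{Thm3} in Appendix~B.

\begin{proof}[Proof of Theorem~\ref{Thm1} and Corollary~\ref{Col1}]
Let $\theta^*$ be a deterministic maximizer of $J_{\bar R}$, and take $Q$ from Lemma~\ref{Lem2}. In Lemma~\ref{Lem1} we then have $\E_{\bR'}e(\tout)\le\kappa\epsilon/\lambda$. Hence
\[
\E_\bR J_{\bar R}(\tout)\ge J^*-\kappa\epsilon/\lambda-\lambda-2n\delta.
\]
Choosing $\lambda=\sqrt{\kappa\epsilon}$ proves \eqref{eq:main}. If $\epsilon=0$, let $\lambda\to0$ instead. If $\kappa\epsilon>1$, the bound is trivial. In Corollary~\ref{Col1} we have $\kappa=n$, so the right side of \eqref{eq:main} is at most $0.1$. The corollary follows from Lemma~\ref{Lem4} with one set for each joint action.

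Now let $\delta=0$. To $t=(t_1,t_2)$ associate the return
\[
R_i^t=R_i-\bar R+t_1\bar R+t_2Q.
\]
It is admissible on the set $\Omega$ of points at $\ell_1$-distance less than $1/2$ from the triangle with vertices $(0,0)$, $(1,0)$ and $(0,\frac12)$. Let $X(t^1,\dots,t^n)$ be the expectation of $(J_{\bar R}(\tout),J_Q(\tout))$ when each agent $i$ acts on $R_i^{t^i}$.

Fix the other agents, and let $U_i(t)$ be the expected utility of an honest agent $i$ with return $R_i^t$. Showing only its own argument of $X$, condition \eqref{eq:ic} reads
\[
U_i(t')\ge U_i(t)+\langle X(t),t'-t\rangle.
\]
So Lemma~\ref{Lem3} applies. For small $r$ it gives $Y=\nabla U$, with $U$ convex on a neighborhood of the triangle.

Put $\beta=\kappa(\epsilon+2nHr)$, and take $r$ small enough that $\beta<1/2$. Every profile that contributes to $Y(0,\lambda)$ has an average within $r$ of $\lambda Q$ in the supremum norm. By subadditivity of $\Gamma$ and Lemma~\ref{Lem2}, it satisfies $\E\,e(\tout)\le\beta/\lambda$. Therefore
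\[
Y_2(0,\lambda)\ge1-\beta/\lambda,\qquad Y_1(0,\tfrac12)\ge J^*-2\beta.
\]
Write $b=\beta(1+\ln\frac1{2\beta})$. Since $Y_2\ge0$,
\[
U(0,\tfrac12)-U(0,0)\ge\int_\beta^{1/2}\Big(1-\frac\beta\lambda\Big)d\lambda=\tfrac12-b.
\]
For $0<x<1$, convexity and $Y_2\le1$ now give
\begin{align*}
xY_1(x,0)&\ge U(x,0)-U(0,0)\\
&\ge U(0,\tfrac12)-U(0,0)+xY_1(0,\tfrac12)-\tfrac12\\
&\ge x(J^*-2\beta)-b.
\end{align*}

It remains to remove the smoothing. Move the agents one at a time from $(x,0)+\zeta^i$ to $(1,0)$, which is their true return. Subgradients are monotone, so the change $\Delta X$ at each move satisfies $\langle\Delta X,(1-x,0)-\zeta^i\rangle\ge0$. Thus $X_1$ falls by at most $r/(1-x)$ per move. Averaging over the $\zeta^i$ yields
\[
\E_\bR J_{\bar R}(\tout)\ge J^*-2\beta-\frac bx-\frac{nr}{1-x}.
\]
Letting $r\to0$ and then $x\to1$ proves \eqref{eq:sharp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm2}]
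We use periodic policies and a sawtooth return. The maxima and minima of the smoothed sawtooth all lie near its jump, so every stationary point reveals the location of the jump.

\emph{A policy on the circle.} Let $\mathbb T=\mathbb R/\mathbb Z$. For $a\in\mathbb T$, let $|a|$ be its distance to $0$ and $\saw(a)$ its representative in $[0,1)$. Decode $a$ to the bit $\mathrm{b}(a)=\mathbf 1_{\{|a|\ge1/4\}}$. Fix a centered wrapped Gaussian density $\varphi$ with variance so small that $\varphi(a)\le10^{-3}$ for $|a|\ge1/8$, and let $\xi\sim\varphi$. As $\varphi$ is smooth and positive, the first two derivatives of $\log\varphi$ are bounded by absolute constants.

For $z\in\{0,1\}$, integration by parts gives
\begin{equation}\label{eq:saw}
\frac d{dt}\E\saw(t+\xi-z/2)=1-\varphi(t-z/2).
\end{equation}
Call $t$ \emph{aligned} with $z$ if $|t-z/2|<1/8$ in $\mathbb T$. If $t$ is not aligned, then \eqref{eq:saw} is at least $1/2$. If it is aligned, then $\mathrm b(t+\xi)=z$ with probability at least $0.999$.

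\emph{Part 1.} Let $m=\lfloor10^{-5}/\epsilon\rfloor$, with $\epsilon_0$ small enough that $m\ge400$. Agent 1 plays $a\in\mathbb T^m$ with
\[
a_j=\theta_j/\sqrt m+\xi_j,
\]
where the $\xi_j$ are independent. The other agents have a single action. The factor $1/\sqrt m$ makes Assumption~\ref{Asu1} hold with absolute constants.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most an $e^{-m/8}$ fraction of $\{0,1\}^m$. A greedy choice therefore gives a set $Z$ of at least $e^{m/8}$ strings at pairwise distance at least $m/4$. Let $\mathcal B_z$ consist of the actions whose decoded string is at distance less than $m/8$ from $z$. These sets are disjoint.

Let $\bR$ be normalized with $\bar R=1$ on $\mathcal B_z$, and set
\[
Q(a)=\frac1m\sum_{j=1}^m\saw(a_j-z_j/2).
\]
If at least $m/25$ of the numbers $\theta_j/\sqrt m$ are not aligned with $z_j$, then \eqref{eq:saw} gives
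\[
\Gamma_Q(\theta)\ge\sqrt{\frac m{25}}\cdot\frac1{2m\sqrt m}=\frac1{10m}.
\]
Otherwise the expected distance from the decoded string to $z$ is at most $0.041m$. Hoeffding's inequality then gives $J_{\bar R}(\theta)\ge1-e^{-2(0.084)^2m}\ge0.99$.

Apply Lemma~\ref{Lem1} with $\lambda=1/100$. By Markov's inequality, the first case has probability at most $1000m\epsilon\le0.01$ under $\bR'$. Hence
\[
\E_\bR J_{\bar R}(\tout)\ge0.99^2-0.01-0.01>0.9.
\]
Lemma~\ref{Lem4} proves Part 1.

\emph{Part 2.} Take a simple graph with $d$ vertices, $\ell$ edges and no isolated vertex. The state is a uniformly random ordered edge $(j,k)$. Agents 1 and 2 play $a_1=\theta_j+\xi_1$ and $a_2=\theta_k+\xi_2$ in $\mathbb T$, and the others have a single action. Assumption~\ref{Asu1} holds with absolute constants. So does Assumption~\ref{Asu2}, because every importance weight is at most $(\max\varphi/\min\varphi)^2$.

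Give every agent the return $\mathbf 1_{\{\mathrm b(a_1)\ne\mathrm b(a_2)\}}$. Then $J_{\bar R}(\theta)$ is the expected fraction of edges cut when each vertex $j$ independently receives the label $\mathrm b(\theta_j+\xi_j)$. Let $z$ be a maximum cut, and let $v\ge1/2$ be the fraction it cuts. Define $Q=\saw(a_1-z_j/2)$ in state $(j,k)$. This function appears only in the analysis.

If some $\theta_j$ is not aligned with $z_j$, then $\Gamma_Q(\theta)\ge1/(4\ell)$. Otherwise $J_{\bar R}(\theta)\ge v-0.002$. Take $\epsilon=1/(160000\ell)$ and $\lambda=1/200$. The first case has probability at most $4\ell\epsilon/\lambda=0.005$ under $\bR'$, so Lemma~\ref{Lem1} gives
\[
\E_\bR J_{\bar R}(\tout)\ge v-0.007-0.005-0.01\ge0.956v.
\]
Run the protocol and sample the labels. The resulting cut never exceeds $v$, so it is at least $0.95v$ with probability at least $0.12$. Repetition amplifies this probability. Since $0.95>16/17$, a polynomial-time protocol would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.
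\end{proof}

\section{An Example}
We show that the logarithm in \eqref{eq:sharp} is necessary. Take one state, $H=1$ and two agents with actions $\{0,1,2\}$. The agents announce their returns, and the protocol outputs a maximizer of
\[
J_{\bar R}(\theta)+\epsilon\Lambda(\theta),\qquad\Lambda(\theta)=\sum_{i,a}\ln\theta_i(a),
\]
breaking ties lexicographically. Each agent receives the other's announced expected return plus $2\epsilon\Lambda(\tout)$. Its utility is twice the true objective, so the protocol is $0$-truthful.

At the output, $\partial J_{\bar R}/\partial\theta_i(a)=c_i-\epsilon/\theta_i(a)$ for a multiplier $c_i$. These derivatives are at most $c_i$, and their $\theta_i$-average is $c_i-3\epsilon$. The protocol is therefore $6\epsilon$-stationary.

Let $\epsilon$ be small and put $\gamma=\epsilon\ln(1/\epsilon)$. Give both agents return $1$ at $(0,0)$, return $1-\gamma$ on $\{1,2\}^2$, and return $0$ elsewhere. If $x$ and $y$ are the probabilities that the two agents play nonzero actions, the optimality gap is
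\[
x(1-y)+y(1-x)+\gamma xy.
\]
Suppose this is below $\gamma/2$. Then $xy<1/2$, so we may assume $y<3/4$. It follows that $x<2\gamma$, and then that $y<2\gamma$. The objective is thus at most $1+4\epsilon\ln(2\gamma)=1-(4-o(1))\gamma$. But the choice $\theta_i=(\epsilon,\frac{1-\epsilon}2,\frac{1-\epsilon}2)$ has objective $1-(3+o(1))\gamma$, which is larger. Hence the output has optimality gap at least $\frac12\epsilon\ln(1/\epsilon)$.

\section{Conclusion}
Stationarity is attractive in MARL because it is much cheaper than global optimality. For tabular policies under Assumption~\ref{Asu3}, this advantage disappears once honesty must be in each agent's interest. For smooth classes under Assumption~\ref{Asu1}, with fixed $n$, $H$ and $0<\delta\le1/(200n)$, the worst-case cost is $\exp(\Theta(1/\epsilon))$. Bounded importance-weight variance makes the numbers of trajectories and bits polynomial, but leaves the computational obstacle.

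Our lower bounds concern truthfulness at every profile. They do not cover Bayesian incentives or agents who are unable to find a profitable lie. The critical tolerance $\delta$ has order $1/n$ for fixed $\epsilon$, but its dependence on $\epsilon$, between Theorem~\ref{Thm2} and Remark~\ref{Rem2}, is not determined here.

\appendices
\section{Proofs of Section IV-D}
\subsection{Proof of Lemma~\ref{Lem2}}
Run $\theta$ and $\theta^*$ with the same environment randomness. The two trajectories agree until the first error, which proves the last claim. In both cases below, $Q=1$ on trajectories without errors, so $J_Q\ge1-e$. To bound $\Gamma_Q$ from below, we use \eqref{eq:blocks} and replace one block $\theta_{i,h}$ by $\theta^*_{i,h}$. We couple the original and modified runs so that they coincide unless decision $(i,h)$ is an error in the original run.

\emph{Case (a).} Order the $nH$ decisions by step and then by agent. Let $Q$ be the number of decisions before the first error, divided by $nH$, with $Q=1$ if there is none. If an error precedes $(i,h)$, the replacement leaves $Q$ unchanged. If $(i,h)$ is the first error, it raises $Q$ by at least $1/(nH)$. Otherwise the runs coincide. Summing over the blocks gives $\Gamma_Q\ge e/(nH)$.

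\emph{Case (b).} Let $Q$ be the fraction of decisions that are not errors, which is additive. Let $e_{i,h}$ be the maximum over states of the conditional probability of an error at $(i,h)$. Put
\[
E_h=\sum_{h'\ge h}\sum_ie_{i,h'},\qquad E_H=0.
\]
Decision $(i,h)$ is an error with probability at least $\nu e_{i,h}$. On that event, the replacement removes this error and leaves the other decisions up to step $h$ unchanged. From any next state, the expected number of later errors is at most $E_{h+1}$. So if $E_{h+1}\le1/2$, then $J_Q$ rises by at least $\nu e_{i,h}/(2nH)$.

Let $h_0\ge0$ be the least index with $E_{h_0+1}\le1/2$. Summing over $h\ge h_0$ gives $\Gamma_Q\ge\nu E_{h_0}/(2nH)$. If $h_0=0$, then $E_{h_0}\ge e$ by a union bound. Otherwise $E_{h_0}>1/2\ge e/2$. In both cases $\Gamma_Q\ge\nu e/(4nH)$. \qed

\subsection{Proof of Lemma~\ref{Lem3}}
The map $\tilde X(t^1,\dots,t^n)=\E X(t^1+\zeta^1,\dots,t^n+\zeta^n)$ is smooth, since derivatives fall on the density. Fix all arguments of $X$ except the $i$th. Then $X$ equals the gradient of a Lipschitz convex function almost everywhere. Its average over $\zeta^i$ is therefore the gradient of a smooth convex function, and has a symmetric positive semidefinite Jacobian. Averaging over the other $\zeta^j$ preserves this property. Thus every partial Jacobian $D_i\tilde X$ is symmetric and positive semidefinite, and so is
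\[
DY(t)=\sum_{i=1}^nD_i\tilde X(t,\dots,t).
\]
On an open convex set, symmetry makes $Y$ a gradient, and semidefiniteness makes its potential convex. \qed

\subsection{Proof of Lemma~\ref{Lem4}}
\emph{Trajectories.} Suppose the protocol uses $N$ trajectories. Run it on the zero profile, and draw one more action from its output. These $N+1$ actions meet at most $N+1$ of the sets $\mathcal B_z$. For any other $z$, the run with the same coins on the profile $R_i=\mathbf 1_{\mathcal B_z}$ is identical, and its last action earns $0$. Averaging over $z$ and the coins gives $0.9\le(N+1)/|Z|$.

\emph{Communication.} Two players holding $Z_1,Z_2\subseteq Z$ simulate the two sides of the cut, drawing common trajectories from public coins. Each agent on side $k$ receives the indicator of $\bigcup_{z\in Z_k}\mathcal B_z$ as its return. Then $\bar R=1$ on the sets indexed by $Z_1\cap Z_2$, and $\bar R\le2/3$ elsewhere.

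A player who knows $\tout$ draws an action from it. If $Z_1\cap Z_2\ne\emptyset$, the action lies in one of those sets with a probability $p$ satisfying $p+\frac23(1-p)\ge0.9$. So $p\ge0.7$. The players check the index of the set with $O(\log|Z|)$ further bits, and never accept disjoint inputs. The lower bound for set intersection in Section IV-B completes the proof. \qed

\section{Proof of Theorem~\ref{Thm3}}
The tree has at most $T$ nodes, all within distance $K\alpha$ of $\theta_0$. Assumption~\ref{Asu1} gives $\omega_{\theta_v}\le e^{GHK\alpha}$, and $\omega_{\theta_v}$ has mean $1$ under $p(\cdot|\theta_0)$. Its second moment is therefore at most $\bar W$, under either definition of $\bar W$.

\emph{Directions.} Fix a node $v$ with $|v|<K$, and condition on the batches of smaller depth. Given a fresh batch, choose independent signs $\sigma_b$ with means $\bar R(\tau_b)/2$. The resulting $u$ has mean $\nabla J_{\bar R}(\theta_v)$ and mean squared error at most $4\bar WG^2H^2/B\le\epsilon^2/128$. So with probability at least $1/2$, the batch admits a sign pattern with
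\begin{equation}\label{eq:child}
\|u-\nabla J_{\bar R}(\theta_v)\|\le\epsilon/8.
\end{equation}
The $M$ batches are independent. Except with probability $T2^{-M}\le q$, every node of depth below $K$ has a child satisfying \eqref{eq:child}.

\emph{Values.} Condition on the tree. Each batch average in Step 3 has mean $J_{R_i}(\theta_v)$ and variance at most $4\bar W/B'\le\eta^2/4$. It is thus within $\eta$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be within $\eta$ with probability at most $e^{-M'/8}$. Clipping cannot increase the error. Except with probability $q$, therefore,
\begin{equation}\label{eq:values}
|\hat J_i(v)-J_{R_i}(\theta_v)|\le\eta\quad\text{for all }i,v.
\end{equation}

\emph{Stationarity.} Suppose both events hold. Comparison with the root gives $\mu|\hat v|\le4$, so $|\hat v|<K$. If $\|\nabla J_{\bar R}(\theta_{\hat v})\|>\epsilon/2$, then the vector in \eqref{eq:child} is nonzero and satisfies $\langle\nabla J_{\bar R}(\theta_{\hat v}),u/\|u\|\rangle>\epsilon/4$. By \eqref{eq:smooth}, the corresponding child raises $J_{\bar R}$ by more than
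\[
\alpha\epsilon/4-L\alpha^2/2=3\mu/2.
\]
It raises $\Psi$ by more than $\mu/2-2\eta>0$, which contradicts the choice of $\hat v$. Including the failure events,
\[
\E\|\nabla J_{\bar R}(\tout)\|^2\le\epsilon^2/4+8qG^2H^2\le\epsilon^2.
\]

\emph{Truthfulness.} The signs sent by agent $i$ affect neither the tree nor the estimates $\hat J_j$ for $j\ne i$. Let $\Psi$ and $\hat J_i$ be computed from its honest signs. Whatever it actually sends, its utility when node $v$ is selected equals
\[
n\Psi(v)+J_{R_i}(\theta_v)-\hat J_i(v).
\]
Honest reporting maximizes the first term. A lie therefore gains at most $2\eta$ when \eqref{eq:values} holds, and at most $8$ otherwise. The expected gain is at most $2\eta+8q\le\delta$.

\emph{Cost.} We have $K=O(\epsilon^{-2})$, $B=O(\bar W\epsilon^{-2})$, $M,M'=\tilde O(KB)$ and $B'=O(\bar W(\epsilon^{-4}+\delta^{-2}))$. The protocol draws $KMB+M'B'$ trajectories, and each agent broadcasts $M'B'$ bits. This gives the stated bound. \qed

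\end{document}
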